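\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}

\renewcommand{\O}{\mathcal{O}}
\newcommand{\Rewards}{\mathcal{A}}
\newcommand{\Penalties}{\mathcal{B}}
\newcommand{\Sets}{\mathcal{S}}

\title{The Reward-Penalty-Selection Problem with\\ Bounded Tree-Width: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{Reward-Penalty-Selection Problem (RPSP)} one selects players, earns a reward for every reward set that is hit and pays a penalty for every penalty set that is covered. By a theorem of Heller, K\"ufer and Krumke, it is solvable in polynomial time if the reward sets are singletons and the reduced connection graph has bounded tree-width. We give a short proof of this theorem, including its running time bound. Once every set names one of its members as a representative, the objective is a sum over the edges of the connection graph, and a single elimination rule maximizes it. The argument also covers reward sets of any size if the connection graph has bounded tree-width, and a refinement needs only linearly many arithmetic operations for fixed tree-width. As an application, we solve the subgraph selection problem on trees for connected subgraphs of bounded frequency, with no bound on the weights.
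\end{abstract}

\section{Introduction}
Winner determination in a combinatorial exchange can involve two opposing goals, one resembling the \emph{Set Cover Problem} and the other the \emph{Hitting Set Problem}. Heller, K\"ufer and Krumke~\cite{hkk} modeled this by the \emph{Reward-Penalty-Selection Problem (RPSP)}. One direction of optimization reduces to a minimum cut. The other is $\mathcal{NP}$-hard, and it is the one that they, and we, simply call the RPSP. It asks for a selection among $n$ players that hits valuable reward sets and avoids covering expensive penalty sets.

The principal algorithmic result of~\cite{hkk}, Theorem~3.9 there, concerns tree-like instances. If all reward sets are singletons and the reduced connection graph has tree-width~$k$, then the RPSP can be solved in time
\begin{align}
\O\bigl(n\,(2^{\O(k^3)}+2^{k+1}(n^{k+1})^2)\bigr). \label{eq:bound}
\end{align}
The proof is a dynamic program on a nice tree decomposition which counts the chosen members of each penalty set in a bag. It treats leaf, forget, introduce and join nodes separately, and it needs correction terms for rewards that were counted twice and for penalty sets that have just become covered.

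There are other routes to polynomial solvability. Up to an additive constant, the RPSP is a weighted MaxSAT problem whose incidence graph is the connection graph. One can therefore use the dynamic programs on branch decompositions of S{\ae}ther, Telle and Vatshelle~\cite{stv} or Del Pia~\cite{delpia}, or the compilation into Boolean circuits of Capelli, Del Pia and Di Gregorio~\cite{cdd}. Linear time for fixed~$k$ follows from the optimization theorem for monadic second-order logic (cf.~\cite{als}). The two most direct methods we know come from satisfiability. Samer and Szeider~\cite{ss} record which clauses of a bag are already satisfied, with a recurrence for each type of node of a nice decomposition. Lampis, Mengel and Mitsou~\cite{lmm} cut long clauses into short ones along the decomposition, and then bound the tree-width of the new formula.

Both methods assemble the status of a set from members that are scattered over many bags. Our proof avoids this task. Every set names one member and is rewarded or penalized according to that member alone. A poor choice can only lower the profit and a best choice gives the true profit, so the maximization itself takes care of correctness. What remains is a sum of two-variable terms on the unchanged connection graph. We need no nice decomposition, no counters, no case distinction between nodes and no correction terms.

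The ingredients are classical. Choosing one literal per clause goes back to Karp's reduction from satisfiability to the clique problem~\cite{karp}, and is known in constraint satisfaction as the literal encoding (cf.~\cite{bennaceur,walsh}). Giving each constraint a variable of its own is the hidden variable encoding (cf.~\cite{walsh}). The work closest in spirit to ours combines such encodings with incidence tree-width, namely that of Chen and Grohe~\cite{cg} on succinctly given relations and that of Gottlob, Greco and Scarcello~\cite{ggs} on Max-CSP. The elimination rule is nonserial dynamic programming (cf.~\cite{bb,dechter}), and we include its proof. Our contribution is the short proof obtained by putting these together; we do not claim the tractability statements as new.

Section~\ref{sec:def} defines the problem and introduces the representatives. Section~\ref{sec:tw} proves the bound~\eqref{eq:bound} and then, as a supplement, a linear bound for fixed tree-width. Section~\ref{sec:sgsp} applies the latter to the subgraph selection problem on trees, and Section~\ref{sec:concl} concludes.

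\section{Problem Definition and Reformulation}\label{sec:def}
We identify a selection of players with its characteristic vector.

\begin{definition}[RPSP]
Let $N\coloneqq\{1,\dots,n\}$ be a set of players, and let $\Rewards$ and $\Penalties$ be sets of subsets of~$N$. Each reward set $A\in\Rewards$ has a reward $a_A\geq 0$ and each penalty set $B\in\Penalties$ has a penalty $b_B\geq 0$. The RPSP asks for a selection $x\in\{0,1\}^N$ that maximizes the profit
\begin{align*}
p(x)\coloneqq\sum_{A\in\Rewards}a_A\max_{u\in A}x_u-\sum_{B\in\Penalties}b_B\min_{u\in B}x_u .
\end{align*}
\end{definition}

We assume that $n\geq2$ and that all sets are nonempty, since an empty set only contributes a constant. Let $\Sets$ be the disjoint union of $\Rewards$ and $\Penalties$, with signed weights $w_A\coloneqq a_A$ and $w_B\coloneqq-b_B$. Additions and comparisons of weights count as single steps.

The \emph{connection graph} $G$ has the node set $N\cup\Sets$, and its edge set $E$ contains an edge $uS$ whenever $u\in S$. We write $m\coloneqq n+|\Sets|$ for its number of nodes. If all reward sets are singletons, the \emph{reduced connection graph} arises by merging each reward node with its player.

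A \emph{tree decomposition} of a graph is a tree $T$ with a bag $X_t$ of graph nodes for each $t\in V(T)$, such that the ends of every edge share a bag and the bags containing any given node form a nonempty subtree. Its width is $\max_t|X_t|-1$, and the \emph{tree-width} is the least possible width. We use two standard facts about a graph with $m$ nodes and tree-width at most $k$, where $k\geq1$.
\begin{itemize}
\item It has at most $km$ edges (cf.~\cite{cygan}).
\item A tree decomposition of width at most $k$ with at most $m$ bags can be computed in time $2^{\O(k^3)}m$ (Bodlaender~\cite{bodlaender}). This accounts for the first term in~\eqref{eq:bound}.
\end{itemize}
We always attach an additional empty bag to $T$ as its root. We also assign every edge to one bag containing both of its ends, for instance to the lower of the two topmost bags of its ends.

Now give every set $S\in\Sets$ a variable $r_S\in S$, its \emph{representative}, and give every edge $uS$ the function
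\begin{align*}
f_{uS}(x_u,r_S)\coloneqq
\begin{cases}
w_S\,x_u&\text{if } r_S=u,\\
0&\text{otherwise.}
\end{cases}
\end{align*}

\begin{lemma}[Representatives]\label{lem:rep}
Every selection $x$ satisfies
\begin{align*}
p(x)=\max_{r}\sum_{uS\in E}f_{uS}(x_u,r_S).
\end{align*}
\end{lemma}
\begin{proof}
As $a_A,b_B\geq0$, we have $a_A\max_{u\in A}x_u=\max_{u\in A}w_Ax_u$ and $-b_B\min_{u\in B}x_u=\max_{u\in B}w_Bx_u$. The representatives are chosen independently of each other, so
\[
p(x)=\sum_{S\in\Sets}\max_{u\in S}w_Sx_u
=\max_r\sum_{S\in\Sets}w_Sx_{r_S}
=\max_r\sum_{uS\in E}f_{uS}(x_u,r_S).\qedhere
\]
\end{proof}

Thus, if $(x,r)$ maximizes the sum of the edge functions, then $x$ is an optimal selection.

\section{Problem Variants with Bounded Tree-Width}\label{sec:tw}
The size of the reward sets plays no role in the argument, so we treat the general case first.

\subsection{Arbitrary Reward Sets}

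\begin{theorem}[Bounded tree-width connection graph]\label{thm:general}
An instance of the RPSP whose connection graph has $m$ nodes and tree-width at most $k$, where $k\geq1$, can be solved in time $2^{\O(k^3)}m+\O(k^2m\,n^{k+1})$.
\end{theorem}
\begin{proof}
Every node of $G$ carries one variable, $x_u$ or $r_S$, with at most $n$ values. Compute a tree decomposition and store each function $f_{uS}$ at the bag to which its edge is assigned. Then every stored function depends only on the variables of its bag, and by Lemma~\ref{lem:rep} the maximum of the sum of all stored functions is the optimal profit. We shrink the tree while keeping these two properties.

Let $t$ be a leaf with parent $s$. The variables of $X_t\setminus X_s$ occur in no other remaining bag, and hence in no function stored elsewhere. We may therefore maximize over them first, that is, replace the functions at $t$ by
\begin{align*}
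g_t\coloneqq\max_{\text{variables of }X_t\setminus X_s}\ \sum_{f\text{ stored at }t}f .
\end{align*}
This function depends only on the variables of $X_t\cap X_s$. Store its table of values at~$s$ and delete~$t$. When only the empty root is left, the stored functions are constants whose sum is the optimal profit. If we record a maximizer with each table entry, going through the steps in reverse order yields an optimal pair $(x,r)$.

There are at most $km$ edge functions and at most $m$ steps, each creating one new function. A step runs through at most $n^{k+1}$ assignments of its bag. Every function enters at most one step, where it is evaluated in time $\O(k)$ per assignment. Hence all steps together take time $\O(k^2m\,n^{k+1})$.
\end{proof}

\subsection{Reward Singletons}
To obtain the theorem of Heller, K\"ufer and Krumke, it only remains to compare the running times.

\begin{theorem}[{cf.~\cite[Theorem~3.9]{hkk}}]\label{thm:main}
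If all reward sets are singletons and the reduced connection graph has tree-width~$k$, then the RPSP can be solved within the time bound~\eqref{eq:bound}.
\end{theorem}
\begin{proof}
For $k=0$ there is no penalty set and the problem is trivial. For $k\geq1$, the graph $G$ has tree-width $k$ as well, since it arises from the reduced graph by attaching nodes of degree one, each of which needs only a new bag of size two.

Suppose that $\ell$ sets have more than $k$ members. Counting the edges of the subgraph formed by these sets and the players gives $(k+1)\ell\leq k(n+\ell)$, so $\ell\leq kn\leq n^k$. Each of $\Rewards$ and $\Penalties$ contains at most $n^k$ smaller sets, and thus $m\leq4n^k$. Since $2^{\O(k^3)}m\leq(2^{\O(k^3)})^2+m^2$, Theorem~\ref{thm:general} gives the running time $2^{\O(k^3)}+\O(k^2n^{2k+1})$, which is within~\eqref{eq:bound}.
\end{proof}

This completes the proof of the main theorem. Nothing below is needed for it.

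\subsection{One Bit per Set, Linear Running Time}
The factor $n^{k+1}$ arises because a representative has up to $n$ values. However, $f_{uS}$ only needs to know whether $S$ has chosen the edge $uS$ or not. We can preserve this property throughout the elimination by letting each set choose a function rather than a member. The merging rule below is the $(\max,+)$ subset convolution familiar from algorithms for domination problems (cf.~\cite{cygan}).

\begin{theorem}[Linear time for fixed width]\label{thm:linear}
Suppose that the connection graph has $m$ nodes and is given with a tree decomposition that has at most $m$ bags and width at most $k$, where $k\geq1$. Then the RPSP can be solved in time $\O(k^2\,3^k\,m)$.
\end{theorem}
\begin{proof}
A \emph{table} $f$ with \emph{scope} $V_f\subseteq N\cup\Sets$ has an entry $f(x,Y)$ for every choice of bits $x_u$, $u\in V_f\cap N$, and every $Y\subseteq V_f\cap\Sets$. A \emph{configuration} of a list of tables consists of a selection $x$ and, for every set $S$ occurring in some scope, one table whose scope contains $S$, called the \emph{owner} of~$S$. The \emph{value} of the list is the maximum of $\sum_f f(x,Y_f)$ over all configurations, where $Y_f$ consists of the sets owned by~$f$.

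We start with one table for each edge $uS$. It has scope $\{u,S\}$ and equals $w_Sx_u$ if it owns $S$, and $0$ otherwise. Choosing owners then means choosing representatives, so by Lemma~\ref{lem:rep} the value is the optimal profit. Two operations preserve the value.
\begin{itemize}
\item \emph{Merge.} Replace two tables $f,g$ by the table with scope $V_f\cup V_g$ given by
\begin{align*}
h(x,Y)\coloneqq\max\{f(x,Z)+g(x,Y\setminus Z): Z\subseteq Y\cap V_f,\ Y\setminus Z\subseteq V_g\}.
\end{align*}
Indeed, an old configuration is a new one together with a split of the sets owned by $h$ between $f$ and $g$, and this split affects no other table.
\item \emph{Drop.} If a node lies in the scope of only one table $h$, remove it from that scope. For a player $u$, maximize $h$ over $x_u$. For a set $S$, keep the entries with $S\in Y$, since $h$ has to own~$S$.
\end{itemize}

Store the tables at bags and delete leaves as in the proof of Theorem~\ref{thm:general}. At a leaf $t$ with parent $s$, merge the tables stored at $t$, if there are any. The nodes of the resulting scope outside $X_s$ lie in no other scope. Drop them and store the result at~$s$. Every scope stays inside its bag, so we end with constants whose sum is the optimal profit. Undoing the operations with recorded maximizers yields an optimal selection.

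There are at most $km$ merges, since each reduces the number of tables, and at most $m$ drops. An operation involves at most $k+1$ nodes, with two possibilities for a player and at most three for a set. It therefore takes time $\O(k\,3^k)$.
\end{proof}

\begin{remark}[Weights of arbitrary sign]
Negative rewards and penalties can be handled as well. Give such a set $S$ a bit $y_S$ in place of a representative. Its contribution to the profit is the maximum of $w_Sy_S$, subject to $y_S\geq x_u$ for all $u\in S$ if $S$ is a reward set, and to $y_S\leq x_u$ for all $u\in S$ if $S$ is a penalty set. Each inequality is an edge function with values $0$ and $-\infty$, and we add $w_Sy_S$ to one of them. The proofs above then apply, with $y_S$ treated like the bit of a player.
\end{remark}

\section{Application to the Subgraph Selection Problem}\label{sec:sgsp}
An instance of the \emph{subgraph selection problem (SGSP)} of~\cite{hkk} consists of a graph $H$ with reward subgraphs and penalty subgraphs of nonnegative weight. It is the RPSP whose players are the nodes of $H$ and whose sets are the node sets of these subgraphs. By~\cite[Theorem~4.5]{hkk}, it is polynomially solvable on trees if the reward subgraphs are single nodes, the penalty subgraphs are connected, every node lies in a bounded number of them, and the weights are polynomially bounded. Theorem~\ref{thm:linear} allows us to relax the first condition and to omit the last.

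\begin{theorem}[SGSP on trees]
Let $H$ be a tree with $n$ nodes. If all reward and penalty subgraphs are connected and every node lies in at most $\Phi$ of them, where $\Phi\geq1$, then the SGSP can be solved in time $\O(\Phi^3\,3^{\Phi}\,n)$.
\end{theorem}
\begin{proof}
Take $H$ itself as the decomposition tree, and let the bag $X_v$ consist of $v$ and all subgraphs containing~$v$. Every edge $vS$ of the connection graph lies in $X_v$. A player lies in exactly one bag, and the bags containing a subgraph form a subtree because the subgraph is connected. This is a tree decomposition of width at most $\Phi$ with $n$ bags, and $m\leq(\Phi+1)n$. Now apply Theorem~\ref{thm:linear}.
\end{proof}

\section{Conclusion}\label{sec:concl}
We derived the bounded tree-width theorem for the RPSP from one identity and one elimination rule. The identity says that a reward for hitting a set and a penalty for covering it are both a maximum over the members of the set, so that both can be absorbed into the maximization of the profit. Letting the sets choose tables instead of members made the running time linear for fixed tree-width.

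The base $3$ in Theorem~\ref{thm:linear} comes only from splitting the sets between two merged tables. We do not know whether it can be lowered to $2$ for arbitrary real weights.

\end{document}
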